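# A Second-Moment Proof of the Regret Bound for High-dimensional Continuum Armed Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Chen, Wainwright and Zhao introduced `Hi-CCAB`, an algorithm for contextual bandits with a low-rank bilinear reward, and bounded its time-averaged expected regret at the rate $T^{-2/15}$. Their proof combines truncation, the functional Hoeffding inequality, the matrix Bernstein inequality and a subspace decomposition of the estimation error. We give a short, self-contained proof that needs none of these tools. Its probabilistic content is two variance calculations and Chebyshev's inequality. The main step splits the exploration rounds into two halves and observes that one well-behaved half suffices. The resulting bound implies the original one term by term, constants included.

## 1 Introduction

In many sequential decision problems, such as joint assortment and pricing, both the action $\boldsymbol a\in\mathbb R^{d_a}$ and the context $\boldsymbol x\in\mathbb R^{d_x}$ have many coordinates. Cai et al. (n.d.), henceforth CCWZ, model the mean reward as $\boldsymbol a^\top\boldsymbol\Theta\boldsymbol x$ with $\boldsymbol\Theta$ of low rank. Their algorithm estimates $\boldsymbol\Theta$ by nuclear-norm-penalized least squares, acts greedily, and perturbs the action in about $T^{2/3}$ of the first $T$ rounds.

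Each action depends on all earlier data and on the current contexts, so results for independent designs do not apply. CCWZ therefore rebuild the machinery of high-dimensional matrix estimation for dependent data. Their guarantee, however, begins only after a burn-in of order $(d_a+d_x)^6\log^3(d_a+d_x)$. By then the number of exploration rounds is at least of order $(d_ad_x)^2$, the square of the number of unknowns. This suggests a question: *with so much exploration, are second moments enough?*

We show that they are.

**Contributions.** We reprove Theorem 1 of CCWZ for the same algorithm, with two simplifications that also improve the bound.

1. We bound the whole Gram matrix from below by applying Chebyshev's inequality, in Frobenius norm, to each half of the exploration rounds. This replaces truncation and the empirical process argument for restricted strong convexity.
2. We bound all of the noise by one variance calculation, and the penalty by one linear inequality. The penalty never has to dominate the noise, so the matrix Bernstein inequality and the subspace decomposition disappear.
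3. The bound we obtain has rate $T^{-1/6}$. Its burn-in has no logarithmic factor and does not depend on the batch size or the penalty level.

**Literature review.** The closest work is CCWZ and its expanded version (Cai et al., 2023), which also bases its analysis on a tail bound derived from empirical process and martingale concentration results. We know of no other proof. Our target is the theorem in CCWZ, and we claim no priority over the expanded version for the exponent $1/6$. We keep CCWZ's reduction of regret to estimation error and their use of the perturbations as the source of curvature. They also bound one part of the noise in Frobenius norm, and we extend that treatment to all of it.

The other ingredients have familiar origins. The basic inequality and the subgradient bound for the nuclear norm are standard (Negahban & Wainwright, 2011; Koltchinskii et al., 2011). Forced sampling (Bastani & Bayati, 2020) and Gaussian perturbations (Kannan et al., 2018) are established ways to make a bandit design well conditioned. Amplifying Chebyshev's inequality by splitting a sample is the idea behind the median of means (Nemirovsky & Yudin, 1983). Here positive semidefiniteness takes the place of the median. Much sharper lower-tail bounds are known for various dependent designs (Simchowitz et al., 2018; Ziemann, 2022), but we do not need them.

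**Roadmap.** Section 2 fixes the model. Section 3 recalls the algorithm, states our bound and deduces the theorem of CCWZ. Section 4 concludes. Appendix A contains the complete proof, and Appendix B settles a notational discrepancy in CCWZ.

## 2 Problem formulation

**Notation.** For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\langle\boldsymbol A,\boldsymbol B\rangle=\operatorname{trace}(\boldsymbol A^\top\boldsymbol B)$. The vector $\operatorname{vec}(\boldsymbol A)$ lists the entries of $\boldsymbol A$, and $\succeq$ is the semidefinite order.

**Problem setup.** The unknown matrix $\boldsymbol\Theta\in\mathbb R^{d_a\times d_x}$ has rank $d$. In round $t$ the learner sees $L$ contexts $\boldsymbol x_{t,l}\sim N(\boldsymbol 0,\boldsymbol I_{d_x})$, chooses an action $\boldsymbol a_t$, and receives

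$$
r_{t,l}=\boldsymbol a_t^\top\boldsymbol\Theta\boldsymbol x_{t,l}+\varepsilon_{t,l},\qquad \varepsilon_{t,l}\sim N(0,\sigma^2),\qquad l=1,\dots,L .
$$

All contexts and errors are independent. Put $\boldsymbol b_t=\sum_l\boldsymbol x_{t,l}$, and let $\boldsymbol a_t^*$ maximize $\boldsymbol a^\top\boldsymbol\Theta\boldsymbol b_t$ over the unit ball. The expected cumulative regret is

$$
R_T=\mathbb E\sum_{t=1}^T(\boldsymbol a_t^*-\boldsymbol a_t)^\top\boldsymbol\Theta\boldsymbol b_t .
$$

## 3 Hi-CCAB algorithm and theoretical results

### 3.1 Description of the learning algorithm

The algorithm has parameters $\lambda_0\ge0$ and $h>0$, and starts with $t_1\ge1$ given actions $\hat{\boldsymbol a}_1,\dots,\hat{\boldsymbol a}_{t_1}$ in the unit ball.

**Low-rank representation learning.** After each round $t\ge t_1$ it computes

$$
\widehat{\boldsymbol\Theta}_t\in\arg\min_{\boldsymbol A}\ \frac1{tL}\sum_{i=1}^t\sum_{l=1}^L(\boldsymbol a_i^\top\boldsymbol A\boldsymbol x_{i,l}-r_{i,l})^2+\frac{\lambda_0}{\sqrt t}\|\boldsymbol A\|_* . \tag{1}
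$$

**Policy learning.** The greedy action $\hat{\boldsymbol a}_{t+1}$ maximizes $\boldsymbol a^\top\widehat{\boldsymbol\Theta}_t\boldsymbol b_{t+1}$ over the unit ball. Ties here and in (1) are broken by any measurable rule. The exploration rounds form the set

$$
\mathcal E=\{\lfloor w^{3/2}\rfloor:w=1,2,\dots\}\cap(t_1,\infty).
$$

The action played is $\boldsymbol a_t=\hat{\boldsymbol a}_t+\boldsymbol\delta_t$. For $t\in\mathcal E$, the perturbation $\boldsymbol\delta_t\sim N(\boldsymbol 0,h^2\boldsymbol I_{d_a})$ is drawn independently (see Remark 1). Otherwise $\boldsymbol\delta_t=\boldsymbol 0$. As in CCWZ, a perturbed action may leave the ball.

The number of $w\ge1$ with $\lfloor w^{3/2}\rfloor\le t$ is within $1$ of $t^{2/3}$. Hence $m_t=|\mathcal E\cap[1,t]|$ satisfies

$$
t^{2/3}-t_1^{2/3}-2\le m_t\le 2t^{2/3}\qquad(t\ge t_1). \tag{2}
$$

We use nothing else about this deterministic schedule. The pseudocode of CCWZ shifts it by one round, and (2) holds for that version too.

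### 3.2 Theoretical results

**Theorem 1.** *Let $\tau=\big(90(h+h^{-1})^2d_ad_x\big)^3+64t_1$. For every $T\ge1$ we have $R_T/T\le2\sqrt L\,\|\boldsymbol\Theta\|_F$ and*

$$
\frac{R_T}{T}\le 10\sqrt L\,\|\boldsymbol\Theta\|_F\,\frac{\tau}{T}+\frac{6\lambda_0\sqrt{dL}+13\sigma\sqrt{d_x}}{h^2}\,T^{-1/6}. \tag{3}
$$

**Corollary 1** (Theorem 1 of CCWZ)**.** *Let $T_1=C_h(d_a+d_x)^6\log^3(d_a+d_x)$ with $C_h=2\cdot10^5(h+h^{-1})^6$, and let $t_1\le(d_a+d_x)^6$. For $T\ge T_1$,*

$$
\begin{aligned}
\frac{R_T}{T}\le{}&2\sqrt{Ld_x}\,\|\boldsymbol\Theta\|_2\frac{T_1}{T}+\frac{72}{5}\lambda_0\frac{\sqrt{2dd_xL}}{h^2}T^{-1/6}\\
&+\frac{60}{13}\sqrt{Ld_x}\,\|\boldsymbol\Theta\|_2T^{-2/15}+\frac{90}{13}\frac{\sigma(d_x+1)}{h^2}T^{-2/15}.
\end{aligned} \tag{4}
$$

*For $T\le T_1$ we have $R_T/T\le2\sqrt{Ld_x}\,\|\boldsymbol\Theta\|_2$.*

*Proof.* Since $d_ad_x\le(d_a+d_x)^2/4$ and $\log^3 2>0.33$, we have $5\tau\le T_1$. Now apply Theorem 1 with $\|\boldsymbol\Theta\|_F\le\sqrt{d_x}\|\boldsymbol\Theta\|_2$ and $13\sqrt{d_x}\le\frac{13}2(d_x+1)\le\frac{90}{13}(d_x+1)$. The third term of (4) is not needed. ∎

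**Remark 1** (The meaning of $h$)**.** CCWZ print the perturbation as $N(\boldsymbol 0,h\boldsymbol I)$, but their proof treats $h$ as the standard deviation: it uses $\|\boldsymbol\delta_t/h\|^2\sim\chi^2_{d_a}$. We follow their proof. If the covariance is $h\boldsymbol I$, Theorem 1 applies with $\sqrt h$ in place of $h$. It then gives (4) for all $h\le1$, and for all $h\le3\sqrt{d_x}$ once $C_h$ is enlarged so that $T_1\ge h^{30}$. Under that reading (4) is false for unrestricted $h$, as Appendix B shows.

**Remark 2** (Initialization)**.** The proof in CCWZ treats every round after the first as greedy or perturbed greedy, which is the case $t_1=1$. Corollary 1 allows more, and it holds for every $t_1$ if $320t_1$ is added to $T_1$. Some dependence on $t_1$ is unavoidable, since the initial actions could all be zero.

**Remark 3** (The penalty)**.** The appendix of CCWZ normalizes the loss in (1) by $1/(2tL)$. This amounts to doubling $\lambda_0$, so the constant $6$ in (3) becomes $12$, and Corollary 1 is unchanged. If $\lambda_0$ is computed from the initial data, our proof gives (3) and (4) with $\mathbb E\lambda_0$ in its place, because $\lambda_0$ enters only through the pathwise inequality (6) below.

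**Proof sketch.** Whenever the Gram matrix is at least of order $h^2t^{2/3}\boldsymbol I$, the estimation error is of order $\sqrt t/(h^2t^{2/3})$, because the noise and the penalty each contribute order $\sqrt t$. Chebyshev's inequality shows that half of the exploration rounds already supply this lower bound, except with conditional probability $(\tau/t)^{2/3}$. Both halves fail with probability at most $(\tau/t)^{4/3}$. This is summable, so all failures together cost no more than $O(\tau)$ rounds.

## 4 Conclusion

The regret guarantee for `Hi-CCAB` follows from the orthogonality of martingale differences and the fact that adding observations can only increase a Gram matrix. Normality is used only through moments of order at most four, and the rank enters through a single inequality. The argument relies on the long burn-in that the original theorem allows. A guarantee for horizons with fewer exploratory observations than entries of $\boldsymbol\Theta$ would require a different argument.

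## References

Hamsa Bastani and Mohsen Bayati. Online decision making with high-dimensional covariates. *Operations Research*, 68(1):276–294, 2020.

Junhui Cai, Ran Chen, Martin Wainwright, and Linda Zhao. High-dimensional continuum armed and high-dimensional contextual bandit: with applications to assortment and pricing. Manuscript, n.d.

Junhui Cai, Ran Chen, Martin J. Wainwright, and Linda Zhao. Doubly high-dimensional contextual bandits: An interpretable model for joint assortment-pricing. arXiv:2309.08634, 2023. Journal version in *Management Science*, doi:10.1287/mnsc.2024.08311.

Sampath Kannan, Jamie Morgenstern, Aaron Roth, Bo Waggoner, and Zhiwei Steven Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. arXiv:1801.03423, 2018.

Vladimir Koltchinskii, Karim Lounici, and Alexandre B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics*, 39(5):2302–2329, 2011.

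Sahand Negahban and Martin J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics*, 39(2):1069–1097, 2011.

Arkadi S. Nemirovsky and David B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Max Simchowitz, Horia Mania, Stephen Tu, Michael I. Jordan, and Benjamin Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In *Conference on Learning Theory*, pp. 439–473, 2018.

Ingvar Ziemann. A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508, 2022.

## Appendix A Proof of Theorem 1

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the first $t$ rounds. With $\boldsymbol z_{i,l}=\operatorname{vec}(\boldsymbol a_i\boldsymbol x_{i,l}^\top)$, define

$$
\boldsymbol W_i=\frac1L\sum_{l=1}^L\boldsymbol z_{i,l}\boldsymbol z_{i,l}^\top,\qquad
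\boldsymbol G_t=\sum_{i=1}^t\boldsymbol W_i,\qquad
\boldsymbol s_t=\frac1L\sum_{i=1}^t\sum_{l=1}^L\varepsilon_{i,l}\boldsymbol z_{i,l}.
$$

Let $Q_t$ be the event $\{\boldsymbol G_t\succeq\frac25h^2t^{2/3}\boldsymbol I\}$. We need two lemmas, proved in A.1 and A.2.

**Lemma 1.** *If $t\ge\tau$, then $\mathbb P(Q_t^c)\le(\tau/t)^{4/3}$.*

**Lemma 2.** *If $t\ge\tau$, then $\mathbb E\|\boldsymbol s_t\|\le\frac{13}{12}\sigma\sqrt{d_xt/L}$.*

**Estimation error.** Let $t\ge t_1$ and $\boldsymbol\Delta_t=\widehat{\boldsymbol\Theta}_t-\boldsymbol\Theta$. Let $\boldsymbol U$ and $\boldsymbol V$ hold the $d$ left and right singular vectors of $\boldsymbol\Theta$. The matrix $\boldsymbol U\boldsymbol V^\top$ has spectral norm at most $1$ and Frobenius norm $\sqrt d$, so

$$
\|\widehat{\boldsymbol\Theta}_t\|_*\ge\langle\boldsymbol U\boldsymbol V^\top,\boldsymbol\Theta+\boldsymbol\Delta_t\rangle\ge\|\boldsymbol\Theta\|_*-\sqrt d\,\|\boldsymbol\Delta_t\|_F. \tag{5}
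$$

The objective (1) is no larger at $\widehat{\boldsymbol\Theta}_t$ than at $\boldsymbol\Theta$. Multiplying this inequality by $t$, expanding the squares and using (5) gives

$$
\operatorname{vec}(\boldsymbol\Delta_t)^\top\boldsymbol G_t\operatorname{vec}(\boldsymbol\Delta_t)\le2\boldsymbol s_t^\top\operatorname{vec}(\boldsymbol\Delta_t)+\lambda_0\sqrt{dt}\,\|\boldsymbol\Delta_t\|_F .
$$

By Cauchy–Schwarz,

$$
\|\boldsymbol\Delta_t\|_F\le\frac{5\big(2\|\boldsymbol s_t\|+\lambda_0\sqrt{dt}\big)}{2h^2t^{2/3}}\qquad\text{on }Q_t. \tag{6}
$$

**Regret.** The perturbation $\boldsymbol\delta_{t+1}$ is centered and independent of $\boldsymbol b_{t+1}$ and the past. So the conditional expected regret of round $t+1$ is

$$
\rho_t=\mathbb E_t\big[(\boldsymbol a_{t+1}^*-\hat{\boldsymbol a}_{t+1})^\top\boldsymbol\Theta\boldsymbol b_{t+1}\big].
$$

Here $\|\boldsymbol a^*_{t+1}-\hat{\boldsymbol a}_{t+1}\|\le2$. Also, $\mathbb E_t\|\boldsymbol A\boldsymbol b_{t+1}\|^2=L\|\boldsymbol A\|_F^2$ for any $\boldsymbol A$ determined by the first $t$ rounds. Hence $\rho_t\le2\sqrt L\|\boldsymbol\Theta\|_F$ for all $t\ge0$, which is the first claim of the theorem.

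For $t\ge t_1$, the greedy choice gives $(\boldsymbol a_{t+1}^*-\hat{\boldsymbol a}_{t+1})^\top\widehat{\boldsymbol\Theta}_t\boldsymbol b_{t+1}\le0$. Subtracting this quantity inside $\rho_t$ replaces $\boldsymbol\Theta$ by $-\boldsymbol\Delta_t$, so also $\rho_t\le2\sqrt L\|\boldsymbol\Delta_t\|_F$.

For $t\ge\tau$, use the first bound on $Q_t^c$ and the second on $Q_t$. By (6) and the two lemmas,

$$
\mathbb E\rho_t\le2\sqrt L\,\|\boldsymbol\Theta\|_F\min\{1,(\tau/t)^{4/3}\}+\frac56\cdot\frac{6\lambda_0\sqrt{dL}+13\sigma\sqrt{d_x}}{h^2}\,t^{-1/6}.
$$

For $1\le t<\tau$ the same inequality follows from the first bound alone. Finally, $R_T=\sum_{t=0}^{T-1}\mathbb E\rho_t$, and comparison with integrals gives

$$
1+\sum_{t\ge1}\min\{1,(\tau/t)^{4/3}\}\le1+4\tau\le5\tau,\qquad\sum_{t=1}^{T-1}t^{-1/6}\le\frac65T^{5/6}.
$$

This proves (3). ∎

### A.1 Proof of Lemma 1

*One round.* Let $i\in\mathcal E$ and fix a matrix $\boldsymbol A$. Although $\hat{\boldsymbol a}_i$ depends on the current contexts, $\boldsymbol\delta_i$ is independent of both. Averaging over $\boldsymbol\delta_i$ first,

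$$
\mathbb E_{i-1}(\boldsymbol a_i^\top\boldsymbol A\boldsymbol x_{i,l})^2=\mathbb E_{i-1}(\hat{\boldsymbol a}_i^\top\boldsymbol A\boldsymbol x_{i,l})^2+h^2\,\mathbb E\|\boldsymbol A\boldsymbol x_{i,l}\|^2\ge h^2\|\boldsymbol A\|_F^2 .
$$

Moreover,

$$
\|\boldsymbol W_i\|_F\le2(1+\|\boldsymbol\delta_i\|^2)\cdot\frac1L\sum_l\|\boldsymbol x_{i,l}\|^2 .
$$

The two factors are independent of each other and of the past. A standard normal variable has fourth moment $3$, so by the triangle inequality their root mean squares are at most $2(1+\sqrt3h^2d_a)$ and $\sqrt3d_x$. With $K=6(1+h^2d_a)d_x$, we have shown

$$
\mathbb E_{i-1}\boldsymbol W_i\succeq h^2\boldsymbol I,\qquad\mathbb E_{i-1}\|\boldsymbol W_i\|_F^2\le K^2. \tag{7}
$$

The definition of $\tau$ ensures $15K/h^2\le\tau^{1/3}$.

*Two halves.* Let $k=\lfloor m_t/2\rfloor$. Since $t\ge\tau$, we have $t_1^{2/3}\le t^{2/3}/16$ and $3\le t^{2/3}/100$, so (2) gives $k\ge\frac49t^{2/3}$. Let $J_1$ be the first $k$ exploration rounds and $J_2$ the next $k$. For $j=1,2$, put

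$$
\boldsymbol M_j=\sum_{i\in J_j}(\boldsymbol W_i-\mathbb E_{i-1}\boldsymbol W_i),\qquad B_j=\{\|\boldsymbol M_j\|_F>h^2k/10\}.
$$

Let $u$ be the round just before $J_j$ begins. Martingale differences are orthogonal, and centering does not increase a second moment. Thus (7) gives $\mathbb E_u\|\boldsymbol M_j\|_F^2\le kK^2$, and by Chebyshev's inequality

$$
\mathbb P_u(B_j)\le\frac{100K^2}{h^4k}\le\frac{(15K/h^2)^2}{t^{2/3}}\le(\tau/t)^{2/3}.
$$

The event $B_1$ is determined before $J_2$ begins, so $\mathbb P(B_1\cap B_2)\le(\tau/t)^{4/3}$.

Outside $B_1\cap B_2$, choose $j$ for which $B_j$ does not occur. Every $\boldsymbol W_i$ is positive semidefinite and $\|\boldsymbol M_j\|_2\le\|\boldsymbol M_j\|_F$, so (7) gives

$$
\boldsymbol G_t\succeq\sum_{i\in J_j}\boldsymbol W_i\succeq h^2k\boldsymbol I+\boldsymbol M_j\succeq\tfrac9{10}h^2k\boldsymbol I\succeq\tfrac25h^2t^{2/3}\boldsymbol I .
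$$

Hence $Q_t^c\subseteq B_1\cap B_2$. ∎

### A.2 Proof of Lemma 2

Order the terms of $\boldsymbol s_t$ lexicographically in $(i,l)$. Each $\varepsilon_{i,l}$ is centered and independent of $\boldsymbol z_{i,l}$ and all earlier terms, so the terms are orthogonal. Given the past and the current contexts, the mean of $\|\boldsymbol a_i\|^2$ is at most $1+h^2d_a\mathbb 1\{i\in\mathcal E\}$. Therefore

$$
\mathbb E\|\boldsymbol s_t\|^2=\frac{\sigma^2}{L^2}\sum_{i,l}\mathbb E\big[\|\boldsymbol a_i\|^2\|\boldsymbol x_{i,l}\|^2\big]\le\frac{\sigma^2d_x}{L}\,(t+h^2d_am_t).
$$

For $t\ge\tau$ we have $h^2d_a\le t^{1/3}/90$, so $h^2d_am_t\le t/45$ by (2). The lemma follows from Jensen's inequality and $\sqrt{46/45}\le13/12$. ∎

## Appendix B More details on the exploration parameter

This appendix supports Remark 1 and is not used in the proof. We show that (4) can fail if the perturbation has variance $h$ rather than $h^2$.

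Take $d_a=d_x=L=t_1=\lambda_0=1$, $\sigma=0$ and $a_1=0$. Break greedy ties by choosing $0$, and let $\delta_t\sim N(0,h)$ on $\mathcal E$. For a large horizon $T$, set

$$
\Theta=\theta=\frac1{20hT^{1/6}},\qquad Y=\sum_{i\le T}\frac{\delta_i^2x_i^2}{\sqrt i}.
$$

As $T\to\infty$, we have $\mathbb EY\sim h\sum_{w\le T^{2/3}}w^{-3/4}\sim4hT^{1/6}$. By Markov's inequality, the event $\{2\theta Y\le1\}$ has probability at least $1/2$ for large $T$.

On this event, all estimates up to time $T$ vanish, by induction. Indeed, if those before time $t$ vanish, then $a_i=\delta_i$ for $i\le t$, and $t$ times the objective (1) is

$$
q_t(A-\theta)^2+\sqrt t\,|A|,\qquad q_t=\sum_{i\le t}\delta_i^2x_i^2\le\sqrt t\,Y.
$$

Since $2\theta q_t\le\sqrt t$, its unique minimizer is $A=0$.

The conditional regret $\rho_t$ is always nonnegative. It equals $\theta\sqrt{2/\pi}$ when $t=0$ or $\widehat\Theta_t=0$. Hence

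$$
\frac{R_T}{T}\ge\frac\theta3=\frac{T^{-1/6}}{60h}.
$$

For any $T_1$ that does not depend on $\Theta$, the right side of (4) is $\big(72\sqrt2/(5h^2)+o(1)\big)T^{-1/6}$. This is smaller when $h\ge1300$ and $T$ is large. So for (4) to hold at all values of $h$, that parameter must be read as the standard deviation, as it is in the proof of CCWZ and in Corollary 1.
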